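# Sharp Rates for Distributed Convex Optimization with Coupled Constraints without Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex consensus problems on a compact set with coupled equality and inequality constraints, over periodically strongly connected directed networks. The data are only continuously differentiable, and a bound on one Lagrange multiplier is known. We construct a primal-dual algorithm that adapts to the unknown modulus of continuity of the gradients. An iteration consists of one communication round and one gradient of each local function; local quadratic subproblems are not counted. After $k$ iterations the duality gap is $o(k^{-1/2})$ on every such problem. If the gradients are $\nu$-Hölder with $0<\nu<1$, and the assumptions hold on a neighborhood of the set, the gap is $O(k^{-(1+3\nu)/2})$ with an asymptotic constant independent of the network. The network then contributes only a term of order $k^{-(1+\nu)}$, up to logarithms. If agents may relay labelled messages and the neighborhood is as wide as the set, our bound matches a lower bound for deterministic methods in high dimension, for every modulus. At the price of an arbitrarily slowly growing factor in the rate, the iterates converge to a saddle point.

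**Keywords** Distributed optimization · Coupled constraints · Time-varying networks · Hölder gradients · Lower bounds

## 1 Introduction

A distributed algorithm consumes two resources, local gradient evaluations and communication rounds. How much of each it needs depends on the regularity of the functions held by the agents.

Two cases are well understood. With Lipschitz gradients, the optimal error decays like $1/k^2$, and the network multiplies this rate by a constant. For nonsmooth functions it decays like $1/\sqrt k$, and the network affects only a second term of order $1/k$. A general continuously differentiable function lies between these cases.

We treat this intermediate range for the following problem over $m\ge2$ agents:

$$
\min_{x\in\mathcal X}\ f(x)=\frac1m\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad h(x)=\frac1m\sum_{i=1}^m h_i(x)\in\mathcal K. \tag{DCOP}
$$

Here $\mathcal X\subset\mathbb R^n$ and $\mathcal K=\mathbb R^p_-\times\{0_q\}$. Only agent $i$ can evaluate $f_i$ and $h_i=(h_i^1,\dots,h_i^{p+q})$. Apart from the factor $1/m$, this is the problem of Gong and Zhang [5].

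### 1.1 Motivations

Gradients that are continuous but not Lipschitz occur in both standard sources of (DCOP).

**Example 1** A risk-averse stochastic program may bound a partial moment $\mathbb E\,[G(x,\xi)]_+^{1+\nu}$, where $G$ is affine in $x$ and $0<\nu<1$. Dividing a sample among the agents turns this bound into a coupled inequality. Its gradient is $\nu$-Hölder and in general not Lipschitz. The same holds in Neyman–Pearson classification with the loss $[1-t]_+^{1+\nu}$.

**Example 2** In a portfolio shared by several traders, trader $i$ chooses a position $x_i$, and a common budget couples the positions. Market impact is often modelled by a cost proportional to $|x_i-a_i|^{3/2}$, where $a_i$ is the current position. Its derivative is only $1/2$-Hölder.

### 1.2 Related Work

For coupled constraints on time-varying networks, an $O(1/\sqrt k)$ rate is obtained in [13] and, for a separable problem, in [20]. Gong and Zhang [5] allow unbalanced directed graphs. They state convergence to a saddle point and an ergodic rate $O(k^{-1/2+\beta})$, $\beta\in(0,1/2)$. They assume continuous differentiability, but their analysis uses Lipschitz gradients, which does not follow from it (Example 2).

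Rates of order $1/k$ are known in other settings. They hold on fixed undirected graphs [22]. They also hold under Lipschitz-gradient assumptions with a growing number of rounds per step [2], and for strongly convex costs with doubly stochastic weights and exact local minimization [8].

Without coupled constraints, optimal complexities are known at the two ends of the smoothness scale. See [1, 12] for Lipschitz gradients, and [9, 10, 18] for nonsmooth functions, where $O(1/\varepsilon)$ rounds give accuracy $\varepsilon$. The extension to intermediate Hölder exponents was suggested in [19].

In the centralized case, $\nu$-Hölder gradients require order $\varepsilon^{-2/(1+3\nu)}$ evaluations [6, 14, 15]. This order is also attained with functional constraints in [26], which builds on [25]. Averaging after every gradient of such a method takes $\varepsilon^{-2/(1+3\nu)}$ averaging steps. Recent sliding methods separate the cost of a Hölder term from that of a smooth or bilinear term [16, 23]. The usual representation of consensus by such a term leads to $1/\varepsilon$ steps. We know of no result that improves on the smaller of these two orders.

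This paper makes three contributions.

First, we show that order $\varepsilon^{-1/(1+\nu)}$ averaging steps suffice, together with the optimal number of gradients. This requires the functions to be convex with $\nu$-Hölder gradients on a neighborhood of $\mathcal X$. For every $0<\nu<1$, it is polynomially fewer steps than both orders above. The key is a new rule for building local affine models (Lemma 4.1(b)).

Second, we obtain a rate for every modulus of continuity under the hypotheses of [5], given a bound on one multiplier (Theorem 4.2). The rate covers the objective error, the constraint violation and the dual error. The algorithm does not know the modulus.

Third, we prove a lower bound for deterministic algorithms in high dimension (Theorem 5.1). It matches the upper bound up to an absolute constant when messages are unrestricted and the neighborhood is as wide as $\mathcal X$.

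Section 2 gives the assumptions and Sect. 3 the algorithm. Section 4 proves convergence and the rate. Section 5 presents two worst-case examples, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notions and Notation

In round $k\ge0$ the network is a directed graph $\mathcal G(k)=(\mathcal V,\mathcal E(k))$ on $\mathcal V=\{1,\dots,m\}$. An edge $(j,i)$ means that $i$ receives the message of $j$.

The norm $\|\cdot\|$ is Euclidean, and $P_\Omega$ is the projection onto $\Omega$. A *local function* is any of the scalar functions $f_i$ and $h_i^j$. The tangent of $\varphi$ at $v$ is
$$\varphi[v](x)=\varphi(v)+\langle\nabla\varphi(v),x-v\rangle .$$
The letters $c$ and $C$, without subscripts, denote positive absolute constants.

**Definition 2.1** (Modulus) A modulus is a nonzero, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0$.

Every modulus satisfies
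$$
\omega(r)\ge\omega(\delta)\min\{r/\delta,1\},\qquad r\ge0,\ \delta>0. \tag{2.1}
$$

**Definition 2.2** (Iteration) In an *oracle round*, every agent may evaluate each of its local functions and its gradient at one point, which may depend on the function. An *iteration* consists of one oracle round and one communication round. Other local computation is not counted.

### 2.2 Assumptions and Saddle Point Problem

**Assumption 2.1** (Connectivity) There is an integer $B\ge1$ such that the union of any $B$ consecutive graphs is strongly connected.

**Assumption 2.2** (Weights) Every $\mathcal G(k)$ has all self-loops and carries a column-stochastic matrix $W(k)$. For some $\eta\in(0,1)$, we have $W_{ij}(k)\ge\eta$ if $(j,i)\in\mathcal E(k)$, and $W_{ij}(k)=0$ otherwise.

Put $D=(m-1)B$. A message forwarded by all its holders gains a new holder every $B$ rounds, so it reaches every agent within $D$ rounds.

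**Assumption 2.3** (Convexity and differentiability)

- (a) The set $\mathcal X$ is nonempty, compact and convex, with diameter at most $R$, where $R>0$.
- (b) For some $\rho\ge0$, all local functions are convex and continuously differentiable on $\mathcal X_\rho=\{x:\operatorname{dist}(x,\mathcal X)\le\rho\}$.
- (c) The functions $h_i^j$ with $j>p$ are affine.

The case $\rho=0$ is the assumption of [5]. There is always a modulus $\omega$ such that every local function satisfies
$$
\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\omega(\|x-y\|),\qquad x,y\in\mathcal X_\rho. \tag{2.2}
$$
Indeed, the gradients are bounded and uniformly continuous on $\mathcal X_\rho$. Hence for each $a>0$ there is $b_a\ge1$ such that the left side is at most $a+b_a\|x-y\|$. We may take $\omega(r)=\inf_{a>0}(a+b_ar)$. From now on, $\omega$ is any modulus satisfying (2.2).

Let $\mathcal L(x,\lambda)=f(x)+\lambda^\top h(x)$ and $\mathcal K^\circ=\mathbb R^p_+\times\mathbb R^q$.

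**Assumption 2.4** (Multiplier) The function $\mathcal L$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\mathcal K^\circ$. The agents know a number $\Lambda>0$ with $\Lambda\ge2\|\lambda^*\|_1$.

The Slater condition of [5] implies that a saddle point exists [17, Theorems 28.2 and 28.3]. A multiplier bound is also an input in [5], although there it concerns only the inequalities.

Write $f^*$ for the optimal value, and $\mathcal X^*$ and $Q^*$ for the primal and dual solution sets. Define
$$
Q=\{\lambda\in\mathcal K^\circ:\|\lambda\|_1\le\Lambda\},\qquad d(\lambda)=\min_{x\in\mathcal X}\mathcal L(x,\lambda),
$$
$$
\operatorname{viol}(x)=\max\{0,h^1(x),\dots,h^p(x),|h^{p+1}(x)|,\dots,|h^{p+q}(x)|\}.
$$
We measure the error of $z=(x,\lambda)\in\mathcal X\times Q$ by
$$
\operatorname{Gap}(z)=\max_{\lambda'\in Q}\mathcal L(x,\lambda')-d(\lambda)=f(x)+\Lambda\operatorname{viol}(x)-d(\lambda).
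$$
It dominates the quantity $\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda)$ estimated in [5].

**Lemma 2.1** *For $z\in\mathcal X\times Q$, each of $|f(x)-f^*|$, $\frac\Lambda2\operatorname{viol}(x)$ and $f^*-d(\lambda)$ lies in $[0,\operatorname{Gap}(z)]$. The zero set of $\operatorname{Gap}$ is $\mathcal X^*\times(Q^*\cap Q)$.*

*Proof* We have $d(\lambda)\le f^*\le\mathcal L(x,\lambda^*)\le f(x)+\frac\Lambda2\operatorname{viol}(x)$. Therefore
$$
\operatorname{Gap}(z)=\big(f(x)-f^*+\tfrac\Lambda2\operatorname{viol}(x)\big)+\tfrac\Lambda2\operatorname{viol}(x)+\big(f^*-d(\lambda)\big)
$$
is a sum of three nonnegative terms. Both claims follow. □

## 3 Design of Distributed Algorithm

The agents share a point $x^0\in\mathcal X$ and the numbers $R$, $\Lambda$ and $D$. Remark 4.2 removes the need to know $D$. They use neither $\omega$ nor $\rho$, and they evaluate their functions only in $\mathcal X$.

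### 3.1 Primal-Dual Step with Affine Models

The basic unit is a *pass*, with parameters $\varepsilon>0$, $\theta\ge1$ and integers $K,J\ge1$. Put
$$
L=\frac{\varepsilon K^2}{R^2},\qquad \mu=(1+\Lambda)\theta\varepsilon,\qquad A_t=\frac{t(t+1)}2,\qquad A=A_K,\qquad x_0=x^0 .
$$
At step $t=1,\dots,K$, each agent builds an affine model $\ell_t$ of each of its local functions $\varphi$, with $\ell_t\le\varphi$ on $\mathcal X$. An affine function is its own model.

Agent $i$ stacks its models, objective first, into a map $\boldsymbol\ell_{i,t}$ with values in $\mathbb R^{1+p+q}$. For such maps we use the norm
$$\|\boldsymbol\ell\|_\circ=\max_j\big(|\ell^j(x^0)|+R\|\nabla\ell^j\|\big),$$
which bounds every component on $\mathcal X$. The agents agree on one map $\tilde{\boldsymbol\ell}_t$ with
$$
\Big\|\tilde{\boldsymbol\ell}_t-\frac1m\sum_{i=1}^m\boldsymbol\ell_{i,t}\Big\|_\circ\le\varepsilon . \tag{3.1}
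$$
Let $\tilde{\mathcal L}_t(x,\lambda)=\langle(1,\lambda),\tilde{\boldsymbol\ell}_t(x)\rangle$. Every agent computes the unique saddle point $z_t=(x_t,\lambda_t)$ on $\mathcal X\times Q$ of
$$
\tilde{\mathcal L}_t(x,\lambda)+\mu\Big(\frac{\|x-x^0\|^2}{R^2}-\frac{\|\lambda\|^2}{\Lambda^2}\Big)+\frac{(1+\Lambda)L}{t}\|x-x_{t-1}\|^2 . \tag{3.2}
$$
This quadratic problem needs no oracle call and no communication. It is a regularized form of the step in [25, 26].

The output of the pass is $\bar z=(\bar x,\bar\lambda)=A^{-1}\sum_{t=1}^K tz_t$. The pass is *accepted* if every local function satisfies
$$
A\varphi(\bar x)\le\sum_{t=1}^K t\,\ell_t(x_t)+LS+A\varepsilon,\qquad S=\sum_{t=1}^K\|x_t-x_{t-1}\|^2 . \tag{3.3}
$$
Each agent tests its own functions, and a failure bit is forwarded for $D$ rounds. Inequality (3.3) is a regret bound of the kind used in [21] to explain acceleration.

### 3.2 Local Models

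**Rule I.** Take $\ell_t=\varphi[v]$ with $v=A_t^{-1}\big(\sum_{r<t}rx_r+tx_{t-1}\big)$.

This is the classical accelerated choice [14, 15]. Without Lipschitz gradients, its linearization errors accumulate over the $K$ steps [4]. The next rule confines the accumulation to local steps, which need no communication.

**Rule II.** Start from $y_0=x^0$ and $c_1=\nabla\varphi(x^0)$. At step $t$, put $u_0=x_{t-1}$ and $w_0=y_{t-1}$. For $l=1,\dots,J$, with $\gamma_l=(l+Jt/4)^{-1}$, compute
$$
\begin{aligned}
v_l&=(1-\gamma_l)w_{l-1}+\gamma_lu_{l-1},\\
u_l&=P_{\mathcal X}\Big(\frac{Ju_{l-1}+x_{t-1}-(t/L)(\nabla\varphi(v_l)-c_t)}{J+1}\Big),\\
w_l&=(1-\gamma_l)w_{l-1}+\gamma_lu_l .
\end{aligned} \tag{3.4}
$$
Then set
$$
\ell_t=\frac1J\sum_{l=1}^J\varphi[v_l],\qquad y_t=w_J,\qquad \bar u_t=\frac1J\sum_{l=1}^Ju_l .
$$
Once $x_t$ is known, update
$$
c_{t+1}=\frac{t^2}{(t+1)^2}\Big(c_t+\frac Lt(x_t-\bar u_t)\Big)+\frac{2t+1}{(t+1)^2}\nabla\varphi(y_t). \tag{3.5}
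$$

Taking local steps between communications is the idea of sliding [10, 11]. The vector $c_t$ is a private multiplier for the constraint $\bar u_t=x_t$. Its step decreases like $1/t$, as in the accelerated method of [3]. The last term of (3.5) draws it toward a gradient of $\varphi$. This lets the curvature of $\varphi$ pay for the decreasing step, although $\nabla\varphi$ is not Lipschitz.

### 3.3 Averaging over the Network

Either of two protocols may be used to obtain (3.1).

**Protocol (R).** Agents with distinct labels relay all labelled inputs for $D$ rounds and then average them exactly.

**Protocol (P).** The agents run push-sum [7],
$$(\boldsymbol\phi_i,\pi_i)\leftarrow\sum_jW_{ij}(k)(\boldsymbol\phi_j,\pi_j),$$
starting from $(\boldsymbol\ell_{i,t},1)$. In parallel they run a stopping test in the spirit of [24]. Every $2D$ rounds, each agent records its ratio $\boldsymbol\zeta_i=\boldsymbol\phi_i/\pi_i$. For the next $D$ rounds, each forwards the lexicographically largest record it has seen, so that all obtain the same record $\tilde{\boldsymbol\ell}$. For $D$ more rounds, they forward a bit that signals whether some record satisfies $\|\boldsymbol\zeta_i-\tilde{\boldsymbol\ell}\|_\circ>\varepsilon$. If none does, they return $\tilde{\boldsymbol\ell}$.

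Protocol (P) needs no labels, and its message size does not depend on $m$.

---

**Algorithm 1** Universal Distributed Primal-Dual Algorithm

**Input:** $\varepsilon_0>0$ and sequences $\{J_s\}$, $\{\theta_s\}$. Every agent starts with the estimate $(x^0,0)$.

For each stage $s=1,2,\dots$:

1. Set $\varepsilon_s=2^{-s}\varepsilon_0$ and $K=1$.
2. Run a pass with parameters $(\varepsilon_s,\theta_s,K,J_s)$ and Rule I. If it is rejected, run one with Rule II.
3. If both are rejected, double $K$ and return to line 2.
4. Replace the estimate by the output of the accepted pass.

---

All agents hold the same estimate. We denote it by $z^k=(x^k,\lambda^k)$ after $k$ iterations.

**Assumption 3.1** The integers $J_s\ge1$ and the numbers $\theta_s\ge1$ are nondecreasing. The sequence $2^{-s}\theta_s$ is nonincreasing and tends to zero. Moreover, $\varepsilon_0\le R\omega(R)$.

The last condition does not restrict the input, since $\omega(r)$ may be replaced by $\omega(r)+\varepsilon_0r/R^2$.

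## 4 Convergence Analysis

Assumptions 2.1–2.4 and 3.1 hold throughout this section. For real $N,K>0$, define
$$
\Gamma(N)=\frac R{\sqrt N}\,\omega\Big(\frac R{N^{3/2}}\Big),\qquad \Xi(K)=\frac RK\,\omega\Big(\frac RK\Big),
$$
$$
\Xi_\rho(K)=\min\Big\{\Gamma(K),\ \ \frac{R\omega(R)}K,\ \ \Xi(K)+\frac{R^2\omega(R)}{\rho K^2}\Big\}. \tag{4.1}
$$
The third entry is $+\infty$ when $\rho=0$. For $\omega(r)=Hr^\nu$,
$$
\Gamma(N)=HR^{1+\nu}N^{-(1+3\nu)/2},\qquad \Xi(K)=HR^{1+\nu}K^{-(1+\nu)} .
$$
Each $F\in\{\Gamma,\Xi,\Xi_\rho\}$ is continuous and decreases strictly to zero. By (2.1),
$$
F(1)=R\omega(R),\qquad F(aK)\ge a^{-2}F(K)\quad(a\ge1). \tag{4.2}
$$
In particular, if $\rho\ge R$ and $K\ge1$, the third entry in (4.1) is at most $2\Xi(K)$.

The first lemma gives conditions for a pass to be accepted.

**Lemma 4.1** *For arbitrary points $x_1,\dots,x_K\in\mathcal X$, inequality (3.3) holds in each of the following cases.*

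- *(a) Rule I is used and $\Gamma(K)\le\varepsilon/24$.*
- *(b) Rule II is used, $\Gamma(KJ)\le\varepsilon/24$, and the second or third entry in (4.1) is at most $\varepsilon/24$.*

*Proof* See Appendix A. □

Let $V$ be the maximum of $|\varphi(v)|+2R\|\nabla\varphi(v)\|$ over $v\in\mathcal X$ and all local functions. Put $c_0=\lceil\log_2\max\{1,2V/\varepsilon_0\}\rceil$.

**Lemma 4.2** *Both protocols return a common map satisfying (3.1). In stage $s$ they take at most $T_s$ rounds, where*
$$
T_s=D\ \text{ for (R)},\qquad T_s=\tau(s+c_0)+4D\ \text{ for (P)}.
$$
*The integer $\tau\le D\lceil\eta^{-D}\rceil$ depends only on the network.*

*Proof* See Appendix B. □

For $z\in\mathcal X\times Q$, put $\chi(z)=\|x-x^0\|^2/R^2+\|\lambda\|^2/\Lambda^2$. Then $0\le\chi\le2$.

**Lemma 4.3** *The output of an accepted pass satisfies, for all $z=(x,\lambda)\in\mathcal X\times Q$,*
$$
\mathcal L(\bar x,\lambda)-\mathcal L(x,\bar\lambda)+\mu\big(\chi(\bar z)-\chi(z)\big)\le5(1+\Lambda)\varepsilon . \tag{4.3}
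$$
*Consequently $\operatorname{Gap}(\bar z)\le7(1+\Lambda)\theta\varepsilon$.*

*Proof* The saddle point property of $z_t$ and the strong convexity of (3.2) in $x$ give
$$
\begin{aligned}
&t\Big[\tilde{\mathcal L}_t(x_t,\lambda)-\tilde{\mathcal L}_t(x,\lambda_t)+\mu\big(\chi(z_t)-\chi(z)\big)\Big]\\
&\qquad\le(1+\Lambda)L\big(\|x-x_{t-1}\|^2-\|x-x_t\|^2-\|x_t-x_{t-1}\|^2\big).
\end{aligned} \tag{4.4}
$$
The right sides sum to at most $(1+\Lambda)L(R^2-S)$.

The weights of the objective and of the inequality constraints are nonnegative, and the equality constraints are modelled exactly. Hence (3.1) and $\ell_t\le\varphi$ imply
$$
\tilde{\mathcal L}_t(x,\lambda_t)\le\mathcal L(x,\lambda_t)+(1+\Lambda)\varepsilon .
$$
For the same reason, (3.1) and (3.3) imply
$$
\mathcal L(\bar x,\lambda)\le\frac1A\sum_tt\,\tilde{\mathcal L}_t(x_t,\lambda)+(1+\Lambda)\Big(\frac{LS}A+2\varepsilon\Big).
$$
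Sum (4.4), divide by $A$, and insert these two bounds. The terms containing $S$ cancel. Since $\mathcal L$ is affine in $\lambda$ and $\chi$ is convex, the left side of (4.3) is at most $(1+\Lambda)(LR^2/A+3\varepsilon)$. Finally $LR^2/A\le2\varepsilon$, which proves (4.3).

Maximizing over $z$ gives $\operatorname{Gap}(\bar z)\le5(1+\Lambda)\varepsilon+2\mu\le7(1+\Lambda)\theta\varepsilon$. □

**Theorem 4.1** *Under Assumptions 2.1–2.4 and 3.1, every stage of Algorithm 1 ends, and every cluster point of $\{z^k\}$ is a saddle point of $\mathcal L$. If $\theta_s\to\infty$, then*
$$
x^k\to P_{\mathcal X^*}(x^0),\qquad \lambda^k\to P_{Q^*\cap Q}(0).
$$

*Proof* Each pass is finite by Lemma 4.2, and it is accepted for large $K$ by Lemma 4.1. So every stage ends. Lemma 4.3 and $\theta_s\varepsilon_s\to0$ give $\operatorname{Gap}(z^k)\to0$. The function $\operatorname{Gap}$ is continuous on the compact set $\mathcal X\times Q$. By Lemma 2.1, all cluster points lie in $Z^*=\mathcal X^*\times(Q^*\cap Q)$.

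The claimed limit $z^\dagger$ is the unique minimizer of $\chi$ on $Z^*$. Take $z=z^\dagger$ in (4.3). The difference of Lagrangians is then nonnegative, so the output of stage $s$ satisfies
$$\chi(\bar z)\le\chi(z^\dagger)+5/\theta_s .$$
If $\theta_s\to\infty$, every cluster point therefore minimizes $\chi$ on $Z^*$ and equals $z^\dagger$. □

**Remark 4.1** The iteration of [5] does not have this property in general. Take $f_i=0$, $h_i(x)=x$, $\mathcal K=\{0\}$ and $\mathcal X=[-1,1]$, with uniform weights and equal starting points. That iteration becomes
$$x^{k+1}=P_{\mathcal X}(x^k-\alpha_k\lambda^k),\qquad \lambda^{k+1}=\lambda^k+\alpha_kx^k .$$
While the projection is inactive, each step multiplies $|x|^2+|\lambda|^2$ by $1+\alpha_k^2$. Since $\sum\alpha_k^2<\infty$, the projection stays inactive for a small nonzero starting point. The iterates then move away from the only saddle point $(0,0)$. This classical example shows that [5, Theorem 4.1] needs a further hypothesis.

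We now state the main result.

**Theorem 4.2** *Let Assumptions 2.1–2.4 and 3.1 hold. Suppose that $J_s\ge T_s$ for all $s>s_0$, where $s_0\ge1$, and that stage $s_0$ ends at iteration $k_0$. Then for all $k\ge2k_0$, with $\sigma=\lceil2\log_2k\rceil$,*
$$
\operatorname{Gap}(z^k)\le C(1+\Lambda)\,\theta_\sigma\Big[\Gamma(k)+\Xi_\rho\Big(\frac k{J_\sigma}\Big)\Big]. \tag{4.5}
$$

*Proof* Define real numbers $N_s$ and $K_s$ by $\Gamma(N_s)=\Xi_\rho(K_s)=\varepsilon_s/24$. They exist and are at least $1$, because $\varepsilon_0\le R\omega(R)$. By (4.2),
$$N_{s+1}\ge\sqrt2\,N_s,\qquad K_{s+1}\ge\sqrt2\,K_s .$$

*Step 1: Length of the stages.* Let $s>s_0$ and $J=J_s$, so that $J\ge T_s\ge D$. Each step of a pass takes at most $J+1$ oracle rounds and $J$ communication rounds. The initialization and the test add at most $D+2$ iterations. A pass therefore takes at most $6KJ$ iterations.

By Lemma 4.1, one of the two passes is accepted once $K\ge\max\{K_s,N_s/J\}$. The values of $K$ that are tried sum to at most four times this maximum. Hence stage $s$ takes at most $48(N_s+J_sK_s)$ iterations. Summing a geometric series, stages $s_0+1,\dots,s$ take at most $165(N_s+J_sK_s)$ iterations.

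*Step 2: The error at iteration $k$.* Let $s$ be the first stage that is unfinished after $k$ iterations. Then $s>s_0$, and $z^k$ is the output of stage $s-1$. Lemma 4.3 gives
$$\operatorname{Gap}(z^k)\le14(1+\Lambda)\theta_s\varepsilon_s .$$

If $s\ge\sigma$, then $\theta_s\varepsilon_s\le\theta_\sigma\varepsilon_\sigma\le\theta_\sigma\Gamma(1)/k^2\le\theta_\sigma\Gamma(k)$.

If $s<\sigma$, Step 1 gives $k/2\le k-k_0\le165(N_s+J_\sigma K_s)$. Thus $N_s\ge k/660$ or $K_s\ge k/(660J_\sigma)$. By (4.2),
$$
\varepsilon_s=24\Gamma(N_s)=24\,\Xi_\rho(K_s)\le24\cdot660^2\big[\Gamma(k)+\Xi_\rho(k/J_\sigma)\big].
$$
Since $\theta_s\le\theta_\sigma$ in this case, (4.5) follows. □

The network enters (4.5) only through $J_\sigma$ and $k_0$. With (R) we may take $J_s=D$. With (P), the choice $J_s=T_s$ gives $J_\sigma=O(\tau\log k)$, and the choice $J_s=s^2$ needs no knowledge of $\tau$ or $V$. The factor $\theta_\sigma$ may equal $1$, or it may grow as slowly as we like to secure the limit in Theorem 4.1.

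**Corollary 4.1** *Under Assumptions 2.1–2.4, run Algorithm 1 with (P), $J_s=s^2$, $\theta_s=1$ and any $\varepsilon_0>0$.*

- *(a) We always have $\operatorname{Gap}(z^k)=o(k^{-1/2})$.*
- *(b) If (2.2) holds with $\omega(r)=Hr^\nu$, $0<\nu\le1$, then $\operatorname{Gap}(z^k)=O\big((k/\log^2k)^{-(1+3\nu)/2}\big)$.*
- *(c) If in addition $\nu<1$ and $\rho>0$, or $\nu<1/3$, then on every network*
$$
\limsup_{k\to\infty}\ k^{(1+3\nu)/2}\operatorname{Gap}(z^k)\le C(1+\Lambda)HR^{1+\nu}.
$$

*Proof* We have $J_s\ge T_s$ for large $s$, and $J_\sigma=O(\log^2k)$. Enlarging $\omega$ to meet Assumption 3.1 adds $\varepsilon_0/k^2$ to $\Gamma(k)$ and to $\Xi(k)$, which affects none of the claims.

For (a), use $\omega(r)\to0$ and the second entry in (4.1). For (b), use the first entry. For (c), the network term is $o(k^{-(1+3\nu)/2})$. This follows from the third entry when $\rho>0$, because $1+\nu>(1+3\nu)/2$, and from the second entry when $\nu<1/3$. □

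**Remark 4.2** If $D$ is unknown, restart the algorithm at each iteration $2^j$ and report the last estimate of the preceding run. Use (P), put $j$ in place of $D$, and take $J_s=j(s+j)$. For large $j$ the run is correct and $J_s\ge T_s$ for all $s$. By Step 1, each fixed stage then ends within $O(j^2)$ iterations. The estimate reported at iteration $k$ comes from a run of length at least $k/4$, with $J_\sigma=O(\log^2k)$. Hence the limit statements of Theorem 4.1 and Corollary 4.1 remain true.

**Remark 4.3** Protocol (P) can be applied to one component at a time. Messages then contain $O(n)$ numbers, and $T_s$ is multiplied by $1+p+q$. Corollary 4.1 is unchanged.

## 5 Worst-Case Examples

Two examples show that the terms $\Gamma$ and $\Xi$ are both necessary. We consider deterministic algorithms that perform $N$ oracle rounds and $k$ communication rounds in any fixed order. Each agent then outputs a point of $\mathcal X\times Q$. Messages and local computation are unrestricted, and queries may lie anywhere in $\mathbb R^n$.

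**Theorem 5.1** *Let $m\ge2$, $B\ge1$, $N\ge1$, $k\ge D$ and $n\ge(2m+1)(N+1)+8k$. Fix a modulus $\omega$ and $R,\Lambda>0$. There is a network satisfying Assumptions 2.1 and 2.2 with the following property. For every such algorithm, there is an instance of (DCOP) on which the output $z$ of each agent satisfies*
$$
\operatorname{Gap}(z)\ge c(1+\Lambda)\big[\Gamma(N)+\Xi(k/D)\big].
$$
*The instance has $p=1$ and $q=0$. It satisfies Slater's condition, and it satisfies Assumptions 2.3, 2.4 and (2.2) for every $\rho$.*

*Proof* The network is the path $1,2,\dots,m$. Its edges are present in both directions in the rounds divisible by $B$, which we call active. Self-loops are always present, and each agent divides its weight equally among its out-neighbors. Let $\mathcal X$ be the ball of radius $R/2$ about the origin.

Each example below provides convex functions $\varphi_i$ satisfying (2.2) on $\mathbb R^n$, with mean $\varphi$. It also provides numbers $\beta$ and $\Delta>0$, fixed in advance, such that
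$$
\min_{\mathcal X}\varphi\le\beta,\qquad \varphi(x)\ge\beta+\Delta\quad\text{for every output }x. \tag{5.1}
$$
Take $f_i=\varphi_i$ and $h_i=\varphi_i-\beta-\Delta/2$. Then Slater's condition holds, $\lambda^*=0$ is a multiplier, and every output has $\operatorname{Gap}\ge(1+\Lambda)\Delta/2$. It remains to obtain $\Delta\ge c\,\Gamma(N)$ in one example and $\Delta\ge c\,\Xi(k/D)$ in the other, and to use the one with larger $\Delta$.

Both examples use orthonormal vectors $e_1,\dots,e_M$, chosen while the algorithm runs. There are at most $2mN$ queries and $m$ outputs, so the bound on $n$ allows all the choices below.

### 5.1 An Example Limited by Gradients

We use the smoothed maximum of [6]. Put $M=N+1$, $\delta=R/(8M^{3/2})$ and
$$
g_t(x)=\max_{j\le t}\{\langle e_j,x\rangle-2(j-1)\delta\},\qquad 
G_t(x)=\min_y\Big\{g_t(y)+\frac{\|y-x\|^2}{2\delta}\Big\}.
$$
Since $g_t$ is convex and $1$-Lipschitz, the minimizer $y$ lies within $\delta$ of $x$, and $g_t-\delta/2\le G_t\le g_t$. The gradient $\nabla G_t(x)=(x-y)/\delta$ has norm at most $1$ and is $1/\delta$-Lipschitz. By (2.1), the functions $\varphi_i=\frac12\omega(\delta)G_M$ satisfy (2.2).

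In oracle round $t$, choose $e_t$ orthogonal to all queries of rounds $1,\dots,t$, and answer with $G_t$ in place of $G_M$. Finally choose $e_M$ orthogonal to all queries and outputs.

A query of round $t$ is orthogonal to $e_j$ for all $j\ge t$. Within distance $\delta$ of it, the $t$-th affine piece therefore dominates all later pieces. So $G_t$ and $G_M$ have the same value and gradient at the query, and the answers are correct.

At the point $-\frac R{2\sqrt M}\sum_je_j\in\mathcal X$ we have $G_M\le-R/(2\sqrt M)$. At an output, $G_M\ge-2M\delta=-R/(4\sqrt M)$. Thus (5.1) holds with $\beta=-R\omega(\delta)/(4\sqrt M)$ and
$$
\Delta=\frac{R\,\omega(\delta)}{8\sqrt M}\ge\frac{\Gamma(M)}{64}\ge\frac{\Gamma(N)}{256}.
$$

### 5.2 An Example Limited by Communication

We split a chain between two distant groups, as in [1, 18], and smooth it at a scale adapted to $\omega$. Let $I_1$ and $I_2$ be the first and the last $\lceil m/3\rceil$ agents. Their distance on the path is $d_0=m-2\lceil m/3\rceil+1\ge(m-1)/3$. Put
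$$
M=\big\lfloor\lceil k/B\rceil/d_0\big\rfloor+2\le 8k/D,\qquad \delta=\frac R{3M},\qquad \alpha=\frac R{2\sqrt M},
$$
$$
\xi_1(x)=\langle e_1,x\rangle-\alpha,\qquad \xi_j(x)=\langle e_j-e_{j-1},x\rangle\quad(2\le j\le M).
$$
Let $\mathcal H(\xi)=\|\xi\|^2/(2\delta)$ for $\|\xi\|\le\delta$, and $\mathcal H(\xi)=\|\xi\|-\delta/2$ otherwise. Define
$$
\varphi_i=\frac{\omega(\delta)}3\mathcal H\big((\xi_j)_{j\text{ odd}}\big)\quad(i\in I_1),\qquad 
\varphi_i=\frac{\omega(\delta)}3\mathcal H\big((\xi_j)_{j\text{ even}}\big)\quad(i\in I_2),
$$
and $\varphi_i=0$ for the remaining agents.

The gradient of $\mathcal H$ is bounded by $1$ and is $1/\delta$-Lipschitz. The linear parts of the two inner maps have norm at most $\sqrt2$. Hence the gradients of $\varphi_i$ at two points a distance $r$ apart differ by at most $\frac13\omega(\delta)\min\{2r/\delta,2\sqrt2\}\le\omega(r)$.

Assign an oracle round to epoch $t$ if the number of active rounds before it lies in $[(t-1)d_0,td_0)$. Then $1\le t\le M-1$. Within an epoch, an answer given to one group cannot influence a query of the other group.

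In epoch $t$, call the group that holds $\xi_t$ leading, and the other group waiting. Proceed as follows.

1. Answer all queries of the waiting group in this epoch using only its terms $\xi_j$ with $j<t$. This determines those queries.
2. Choose $e_t$ orthogonal to them and to all queries of earlier epochs.
3. Answer the leading group using only its terms with $j\le t$.

At the end, choose $e_M$ orthogonal to all queries and outputs.

A waiting query is orthogonal to $e_j$ for $j\ge t$, and its omitted terms have $j\ge t+1$. A leading query is orthogonal to $e_j$ for $j\ge t+1$, and its omitted terms have $j\ge t+2$. In both cases the omitted terms vanish at the query. Since $\mathcal H$ is radial, they affect neither the value nor the gradient. The answers are therefore correct.

At the point $\alpha\sum_je_j\in\mathcal X$ we have $\varphi=0$. At an output, $\sum_j\xi_j=-\alpha$, so $\|\xi\|\ge R/(2M)$. The odd or the even part of $\xi$ then has norm at least $\delta$, and $\mathcal H\ge\delta/2$ on that part. Each group contains at least a third of the agents. Thus (5.1) holds with $\beta=0$ and
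$$
\Delta=\frac{\delta\,\omega(\delta)}{18}=\frac{\Xi(3M)}{18}\ge\frac{\Xi(k/D)}{18\cdot24^2}.
$$
This proves Theorem 5.1. □

**Corollary 5.1** *Consider deterministic algorithms for labelled agents with unrestricted messages. Take the worst case over all dimensions, networks and problems satisfying Assumptions 2.1–2.4 and (2.2), with given $m,B,\omega,R,\Lambda$ and with $\rho\ge R$.*

*(a) For $k\ge6D$, the smallest worst-case gap after $k$ iterations is, up to absolute constant factors,*
$$
(1+\Lambda)\Big[\frac R{\sqrt k}\,\omega\Big(\frac R{k^{3/2}}\Big)+\frac{DR}k\,\omega\Big(\frac{DR}k\Big)\Big].
$$
*If $\varepsilon_0\le R\omega(R)$, Algorithm 1 with (R), $J_s=D$ and $\theta_s=1$ attains this order once $k$ is also at least twice the length of its first stage.*

*(b) Let $\omega(r)=Hr^\nu$ with $0<\nu\le1$, and let $\kappa=(1+\Lambda)HR^{1+\nu}/\varepsilon$ exceed a suitable absolute constant. To reach $\operatorname{Gap}\le\varepsilon$, order $\kappa^{2/(1+3\nu)}$ oracle rounds and order $D\kappa^{1/(1+\nu)}$ communication rounds are each necessary. When $H$ and $\nu$ are known, they are simultaneously sufficient.*

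*Proof* The lower bounds follow from Theorem 5.1, after adding idle rounds if necessary.

For (a), run one pass with Rule II, $\theta=1$, $J=D$, $K=\lfloor k/(6D)\rfloor$ and accuracy parameter $24\max\{\Gamma(KD),2\Xi(K)\}$. It takes at most $k$ iterations. Lemmas 4.1 and 4.3 and (4.2) give the bound. The claim about Algorithm 1 is Theorem 4.2.

For (b), run one such pass with accuracy parameter $\varepsilon'=\varepsilon/(7(1+\Lambda))$. Take the least integer $K$ with $2\Xi(K)\le\varepsilon'/24$, and then the least integer $J$ with $\Gamma(KJ)\le\varepsilon'/24$. The pass uses $O(KJ)$ oracle rounds and $O(KD)$ communication rounds. Here $K=O(\kappa^{1/(1+\nu)})$ and $KJ=O(K+\kappa^{2/(1+3\nu)})$, and $1/(1+\nu)\le2/(1+3\nu)$. □

## 6 Conclusions

We have given a distributed algorithm for (DCOP) whose rate follows the modulus of continuity of the gradients. For Hölder exponents below one, and data that satisfy the assumptions near $\mathcal X$, the network affects only a lower-order term. Corollary 5.1 determines the minimax rate when messages are unrestricted and $\rho\ge R$.

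Two questions remain open here. With push-sum, the network term carries a logarithmic factor, which we have not shown to be necessary. When $\rho=0$, we do not know whether the smaller of the first two entries in (4.1) is sharp. The results are theoretical: the constants are not optimized, and each step solves the quadratic subproblem (3.2), whose practical cost we have not tested.

## A Proof of Lemma 4.1

For $N\ge1$ and $\delta=RN^{-3/2}$, we have $\omega(\delta)/\delta=N^2\Gamma(N)/R^2$ and $\delta\omega(\delta)=\Gamma(N)/N$. If $\Gamma(N)\le\varepsilon/24$, Lemma C.1 therefore gives
$$
\varphi(w)\le\varphi[v](w)+\frac{\varepsilon N^2}{24R^2}\|w-v\|^2+\frac\varepsilon{24N},\qquad v,w\in\mathcal X. \tag{A.1}
$$

**(a)** Let $\bar x_t=A_t^{-1}\sum_{r\le t}rx_r$ and $\bar x_0=x^0$. The point $v$ of Rule I satisfies $\bar x_t-v=t(x_t-x_{t-1})/A_t$. Apply (A.1) with $N=K$, and use $\ell_t\le\varphi$ and $t^2\le2A_t$. This gives
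$$
A_t\varphi(\bar x_t)\le A_{t-1}\varphi(\bar x_{t-1})+t\ell_t(x_t)+L\|x_t-x_{t-1}\|^2+A\varepsilon/K .
$$
Summing over $t$ proves (3.3).

**(b)** We proceed in five steps.

*Step 1: Normalization.* Replace $\varphi$ by $\varphi-\varphi[\bar x]$, and each $c_t$ by $c_t-\nabla\varphi(\bar x)$. The recursion (3.4) is unchanged. So is (3.5), because its two weights sum to one. Both sides of (3.3) decrease by $A\varphi(\bar x)$, because $\bar x=A^{-1}\sum_ttx_t$. We may therefore assume that
$$\varphi\ge0,\qquad \varphi(\bar x)=0,\qquad \nabla\varphi(\bar x)=0 .$$

We claim that
$$
\frac6L\|\nabla\varphi(y)\|^2\le\varphi(y)+\frac\varepsilon{24},\qquad y\in\mathcal X. \tag{A.2}
$$
If $R\omega(R)/K\le\varepsilon/24$, the left side is at most $6\omega(R)^2/L\le\varepsilon/96$. Otherwise the third entry in (4.1) is at most $\varepsilon/24$. With $\delta=R/K$, this gives $\omega(\delta)/\delta\le L/24$, $\omega(R)/\rho\le L/24$ and $\delta\omega(\delta)\le\varepsilon/24$. Then (A.2) follows from Lemma C.2 with $M=L/24$ and $x=\bar x$.

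In both cases $R\omega(R)\le K^2\varepsilon/24$, by (4.2). The first inequality in the proof of Lemma C.1 then gives
$$
\varphi(x^0)\le R\omega(R)\le A\varepsilon/12 . \tag{A.3}
$$

*Step 2: The sequence $w_l$.* Fix $t$, and put $a=t/J$ and $b_l=t^2/4+la$. Then
$$
\gamma_l=a/b_l,\qquad b_lw_l=b_{l-1}w_{l-1}+au_l,\qquad w_l-v_l=\gamma_l(u_l-u_{l-1}).
$$
Moreover $b_l\gamma_l^2\le4/J^2$ and $b_l\le2tK$. Apply (A.1) with $N=KJ$ to $w_l$ and $v_l$, multiply by $b_l$, and use $\varphi[v_l](w_{l-1})\le\varphi(w_{l-1})$. We obtain
$$
b_l\varphi(w_l)\le b_{l-1}\varphi(w_{l-1})+a\,\varphi[v_l](u_l)+\frac L2\|u_l-u_{l-1}\|^2+\frac{t\varepsilon}{12J}.
$$
Write $U_t=\sum_l\|u_l-u_{l-1}\|^2$. Summing over $l$ gives
$$
a\sum_l\varphi[v_l](u_l)\ge\Big(\frac{t^2}4+t\Big)\varphi(y_t)-\frac{t^2}4\varphi(y_{t-1})-\frac L2U_t-\frac{t\varepsilon}{12}. \tag{A.4}
$$

*Step 3: The sequence $u_l$.* Put $g_l=\nabla\varphi(v_l)-c_t$. The point $u_l$ minimizes over $\mathcal X$ the $(J+1)L$-strongly convex function
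$$t\langle g_l,u\rangle+\frac L2\|u-x_{t-1}\|^2+\frac{JL}2\|u-u_{l-1}\|^2 .$$
Compare with $u=x_t$ and drop the nonnegative term $\frac L2\|u_l-x_{t-1}\|^2$. This gives
$$
\begin{aligned}
t\langle g_l,x_t-u_l\rangle\ge{}&\frac L2\big(\|x_t-u_l\|^2-\|x_t-x_{t-1}\|^2\big)\\
&+\frac{JL}2\big(\|x_t-u_l\|^2-\|x_t-u_{l-1}\|^2+\|u_l-u_{l-1}\|^2\big).
\end{aligned}
$$
Put $r_t=x_t-\bar u_t$. Average over $l$, using $u_0=x_{t-1}$ and the convexity of $\|\cdot\|^2$, to get
$$
a\sum_l\langle g_l,x_t-u_l\rangle\ge\frac L2\|r_t\|^2-L\|x_t-x_{t-1}\|^2+\frac L2U_t. \tag{A.5}
$$

*Step 4: The multiplier $c_t$.* By (3.5) and the convexity of $\|\cdot\|^2$,
$$(t+1)^2\|c_{t+1}\|^2\le\|tc_t+Lr_t\|^2+(2t+1)\|\nabla\varphi(y_t)\|^2 .$$
Expand the square and divide by $2L$. Since $2t+1\le3(2t-1)$, inequality (A.2) yields
$$
t\langle c_t,r_t\rangle+\frac L2\|r_t\|^2\ge\frac{(t+1)^2\|c_{t+1}\|^2-t^2\|c_t\|^2}{2L}-\frac{2t-1}4\Big(\varphi(y_t)+\frac\varepsilon{24}\Big). \tag{A.6}
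$$

*Step 5: Summation.* By the definition of $\ell_t$,
$$
t\ell_t(x_t)=a\sum_l\varphi[v_l](u_l)+a\sum_l\langle g_l,x_t-u_l\rangle+t\langle c_t,r_t\rangle .
$$
Define
$$\Phi_t=\frac{t^2}4\varphi(y_{t-1})+\frac{t^2}{2L}\|c_t\|^2\ge0 .$$
Add (A.4)–(A.6), and note that $\frac{t^2}4+t-\frac{2t-1}4=\frac{(t+1)^2}4$. We find
$$
t\ell_t(x_t)\ge\Phi_{t+1}-\Phi_t-L\|x_t-x_{t-1}\|^2-\frac{t\varepsilon}8 .
$$
By (A.2) and (A.3), $\Phi_1\le\frac13\varphi(x^0)+\frac\varepsilon{288}\le\frac{A\varepsilon}8$. Summing over $t$ gives
$$\sum_tt\ell_t(x_t)\ge-LS-\frac{A\varepsilon}4 .$$
Since $\varphi(\bar x)=0$, this implies (3.3). □

## B Proof of Lemma 4.2

For (R), every input reaches every agent within $D$ rounds.

For (P), write $\bar{\boldsymbol\ell}$ for the mean of the inputs. Column stochasticity and the self-loops give, at all times,
$$\pi_i>0,\qquad \sum_i\pi_i=m,\qquad \bar{\boldsymbol\ell}=\sum_i\frac{\pi_i}m\boldsymbol\zeta_i .$$
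Hence a record within $\varepsilon$ of all records is within $\varepsilon$ of $\bar{\boldsymbol\ell}$. This proves (3.1).

Each round replaces the ratios by convex combinations of them, so their diameter in $\|\cdot\|_\circ$ does not increase. Let $\Psi$ be a product of $D$ consecutive matrices $W(k)$. Its entries are positive by Assumption 2.1, and hence at least $\eta^D$. After these $D$ rounds,
$$
\boldsymbol\zeta_i^+=\sum_j\frac{\Psi_{ij}\pi_j}{\pi_i^+}\boldsymbol\zeta_j,\qquad \frac{\Psi_{ij}\pi_j}{\pi_i^+}\ge\eta^D\,\frac{\pi_j}m .
$$
Thus $\boldsymbol\zeta_i^+=\eta^D\bar{\boldsymbol\ell}+(1-\eta^D)\boldsymbol\zeta_i'$, where $\boldsymbol\zeta_i'$ lies in the convex hull of the old ratios. The diameter is therefore at least halved in every $\tau$ rounds, for some $\tau\le D\lceil\eta^{-D}\rceil$.

The components of the inputs are averages of tangents at points of $\mathcal X$, so the initial diameter is at most $2V$. After $\tau(s+c_0)$ rounds it is at most $\varepsilon_s$. The next records are taken within $2D$ rounds, and they pass the test $2D$ rounds later. □

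## C Supporting Lemmas

For Hölder moduli, the first lemma is due to Nesterov [15]. A version of the second appears in [26, Lemma 2.4], where it is credited to Li and Lan. In both, $\varphi$ is convex on $\mathcal X_\rho$ and satisfies (2.2).

**Lemma C.1** *For $x,y\in\mathcal X_\rho$ and $\delta>0$,*
$$
\varphi(y)-\varphi[x](y)\le\frac{\omega(\delta)}\delta\|y-x\|^2+\delta\omega(\delta).
$$

*Proof* Let $r=\|y-x\|$. By convexity and (2.2),
$$\varphi(y)-\varphi[x](y)\le\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle\le r\omega(r).$$
If $r\le\delta$, this is at most $\delta\omega(\delta)$. If $r>\delta$, then $\omega(r)\le r\omega(\delta)/\delta$ by (2.1). □

**Lemma C.2** *Let $\rho,\delta>0$ and $M\ge\max\{\omega(\delta)/\delta,\ \omega(R)/(2\rho)\}$. For $x,y\in\mathcal X$,*
$$
\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le4M\big(\varphi(y)-\varphi[x](y)+\delta\omega(\delta)\big).
$$

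*Proof* The function $\psi=\varphi-\varphi[x]$ is nonnegative on $\mathcal X_\rho$. Put $g=\nabla\psi(y)$. Since $\|g\|\le\omega(R)$, the point $y'=y-g/(2M)$ lies in $\mathcal X_\rho$. Lemma C.1 applied to $\psi$ gives
$$
0\le\psi(y')\le\psi(y)-\frac{\|g\|^2}{2M}+\frac{\|g\|^2}{4M}+\delta\omega(\delta),
$$
which is the claim. □

## References

1. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: Advances in Neural Information Processing Systems 28 (2015)
2. Aybat, N.S., Hamedani, E.Y.: A distributed ADMM-like method for resource sharing over time-varying networks. SIAM J. Optim. **29**(4), 3036–3068 (2019)
3. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
4. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. **146**, 37–75 (2014)
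5. Gong, K., Zhang, L.: Primal-dual algorithm for distributed optimization with coupled constraints. J. Optim. Theory Appl. (2024)
6. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**(1), 1–14 (2015)
7. Kempe, D., Dobra, A., Gehrke, J.: Gossip-based computation of aggregate information. In: 44th IEEE Symposium on Foundations of Computer Science, pp. 482–491 (2003)
8. Kim, Y.-U., Ahn, H.-S.: Distributed optimization with coupled constraints over time-varying digraph. arXiv:2604.10422 (2026)
9. Kovalev, D., Borodich, E., Gasnikov, A., Feoktistov, D.: Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031 (2024)
10. Lan, G., Lee, S., Zhou, Y.: Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program. **180**, 237–284 (2020)
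11. Lan, G., Ouyang, Y.: Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl. **82**, 361–394 (2022)
12. Li, H., Lin, Z.: Accelerated gradient tracking over time-varying graphs for decentralized optimization. arXiv:2104.02596 (2021)
13. Li, X., Feng, G., Xie, L.: Distributed proximal algorithms for multiagent optimization with coupled inequality constraints. IEEE Trans. Autom. Control **66**(3), 1223–1230 (2021)
14. Nemirovski, A., Nesterov, Y.: Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys. **25**(2), 21–30 (1985)
15. Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)
16. Nguyen, N.T., Gasnikov, A.: Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling. arXiv:2608.03846 (2026)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
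18. Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L.: Optimal algorithms for non-smooth distributed optimization in networks. In: Advances in Neural Information Processing Systems 31 (2018)
19. Uribe, C.A., Lee, S., Gasnikov, A., Nedić, A.: Optimal algorithms for distributed optimization. arXiv:1712.00232 (2017)
20. Wang, D., Zhu, D., Ou, Z., Lu, J.: A distributed buffering drift-plus-penalty algorithm for coupling constrained optimization. arXiv:2310.09547 (2023)
21. Wang, J.-K., Abernethy, J.: Acceleration through optimistic no-regret dynamics. In: Advances in Neural Information Processing Systems 31 (2018)
22. Wu, X., Wang, H., Lu, J.: Distributed optimization with coupling constraints. IEEE Trans. Autom. Control **68**(3), 1847–1854 (2023)
23. Wu, Y., Ouyang, Y., Zhang, Z., Luo, Q.: Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492 (2026)
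24. Yadav, V., Salapaka, M.V.: Distributed protocol for determining when averaging consensus is reached. In: 45th Annual Allerton Conference (2007)
25. Zhang, Z., Lan, G.: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807 (2022)
26. Zoll, A., Grimmer, B.: A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566 (2025)
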